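# How Many Interruptions Does Learning Need? A Tight Trade-off for Task Scheduling with Deadline and Throughput Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—A controller runs tasks of $K$ types, one at a time, for $T$ time units. Completion times and rewards have unknown distributions, a task is dropped at a deadline $d$, and the throughput must reach a given level. The known regret bound for this problem grows polynomially with $d$. We ask what the controller gains if it may abort at most $M$ tasks before their deadline. For a fixed Slater margin, we prove that the minimax regret with zero constraint violation is**
$$\Theta\Big(\sqrt{KT}+\min\big\{\sqrt{KTd},\ KT/M\big\}\Big)$$
**whenever this quantity is below a small constant fraction of $T$. The bound has no logarithmic factor in $K$, $T$, $d$ or $M$, and it needs no tail assumption. In particular, order $\sqrt{KT}$ aborts are necessary and sufficient to remove the dependence on the deadline. We also determine the trade-off for every moment order between 1 and 2.**

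## I. Introduction

Suppose that a base station polls $K$ sensors over a shared channel. A transmission takes a random time and delivers a random value, provided that it ends within a deadline $d$. The station must learn which sensors to poll while delivering at least $\alpha$ packets per unit time. Liu and Fang [1] formulated this problem and gave a policy with $\tilde O(\sqrt T)$ regret and zero constraint violation. Their bound contains terms of order $d^3\sqrt T$ and $d^2\sqrt{KT\log T}$, so it says little when the deadline is loose.

A loose deadline is a real statistical obstacle. A sensor that is usually fast but occasionally stalls has a rate that takes a long time to estimate. The station could cut such transmissions short, but each cut discards a packet that might still have arrived on time, so an operator will allow only a few. We call an interruption before the deadline an *abort*, and we ask: *how much regret does a budget of $M$ aborts remove?*

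The answer is a product law. For $\max\{K,\sqrt{KT/d}\}\le M\le\sqrt{KT}$,
$$\text{regret}\times\text{aborts}=\Theta(KT).$$
Outside this window, the order of the regret does not depend on $M$. The mechanism is that a random timeout raises the rate of an arm in proportion to the second moment of its duration. The same second moment makes the arm hard to learn, and we show that the two effects can be made to cancel.

Our contributions are as follows.

- We give an efficient policy that attains this trade-off with zero constraint violation and at most $M$ aborts on every sample path (Theorem 1). With $\sqrt{KT}$ aborts, its regret is $O(\sqrt{KT})$ for every deadline, including $d=\infty$.
- We prove a matching lower bound (Theorem 2). The two bounds differ only by a factor $\log(2/\epsilon)$, where $\epsilon$ is the Slater margin.
- When the durations have a bounded moment of order $\gamma\in[1,2]$, we show that the term $KT/M$ becomes $(KT)^{1/\gamma}M^{1-2/\gamma}$ (Theorem 3).

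### A. More motivating scenarios

**Stragglers in cloud computing.** A platform chooses among worker pools and promises to keep each job alive until a contractual limit. Killing a job earlier is an exception to the contract, and the number of exceptions is capped.

**Chunk downloads.** A video client chooses among servers or bitrates. It can abandon a slow download before the protocol times out, but it then wastes the bytes already received.

### B. Related work

**Budget-constrained bandits.** Bandits with knapsacks [2], [3] and the Lyapunov method of Cayci, Zheng and Eryilmaz [4] assume bounded or sub-Gaussian costs. Rescaling our durations to fit them introduces a dependence on $d$. Cayci, Eryilmaz and Srikant [5] prove instance-dependent bounds when the costs have more than two moments. Bubeck, Cesa-Bianchi and Lugosi [6] treat heavy-tailed rewards. None of these models allows aborts.

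**Learning with interruptions.** Besides [1], the closest works are [7], [8], which learn the best interruption time from a finite or continuous set; see also [9] and [1, Sec. V]. There, interruptions are unlimited and are part of the benchmark. The guarantees depend on the largest interruption time or on moments of the durations. We keep the basic benchmark of [1] and treat interruptions as a scarce resource for learning. Merlis et al. [10] show that preemption helps learning under a different scheduling objective. Blue, Im and Lindermayr [11] limit preemptions in competitive scheduling with predictions. We know of no earlier trade-off between regret and the number of aborts.

**Techniques that we build on.** It is well known that rare restarts speed up highly variable tasks [12]. Random cutoffs are used for delayed feedback in [13]. We borrow optimistic linear programs from [3], horizon-dependent bonuses from MOSS [14], the combination of linear boundaries from [15], and the emulation of processor sharing from [16]. Regret bounds in terms of the best arm's variance appear in [17]. Our new steps are the cancellation between restart gain and estimation error, and the duration estimator that achieves it without logarithmic loss.

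## II. Problem formulation

Each trial of arm $k\in[K]$ draws a fresh independent copy of $(X_k,R_k)$. The reward $R_k\in[0,1]$ may be correlated with the completion time $X_k$. We assume $X_k\ge1$, so that a task occupies at least one time slot; [1] assumes this only in expectation. The deadline is $d\in[1,\infty]$.

Before each trial, the controller chooses an arm and a cutoff $t\in[1,d]$, using past observations and its own randomness. The trial lasts $\min\{X,t\}$. If $X\le t$, the task is completed, and its reward is received and observed. The trial is an **abort** if $t<\min\{X,d\}$. The policies of [1, Sec. II] are those that always use $t=d$, and we call them *non-aborting*.

As in [1], the process ends with the first trial that brings the total duration above $T$. Let $R^\pi(T)$ and $Y^\pi(T)$ be the total reward and the number of completed tasks under policy $\pi$. Define
$$\mathrm{Vio}^\pi(T)=\alpha-\frac{E[Y^\pi(T)]}{T},\qquad \mathrm{Regret}^\pi(T)=\mathrm{OPT}(T)-E[R^\pi(T)].$$
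Here $\mathrm{OPT}(T)$ is the supremum of the expected reward over non-aborting policies that know the distributions and have $\mathrm{Vio}\le0$. This is the benchmark of [1]. It does not change with $M$, so the regret may be negative on some instances. We make no claim about competing with the best aborting policy.

**Assumption 1** (Slater condition). For a known $\epsilon>0$, some arm $k_0$ satisfies
$$\mathbb P(X_{k_0}\le d)\,/\,E[\min\{X_{k_0},d\}]\ \ge\ \alpha+\epsilon .$$

This is the assumption of [1] written in terms of rates, and the two margins agree up to a factor $\alpha$. It implies $\alpha+\epsilon\le1$.

For an integer abort budget $M\ge0$, let
$$\Psi=\max\Big\{\sqrt{KT},\ \min\Big\{\sqrt{KTd},\ \frac{KT}{M+K}\Big\}\Big\}. \tag{1}$$
Throughout, $C$ denotes an absolute constant that may change from line to line, and $\Delta_K$ is the probability simplex.

## III. Approximation of the Optimal Offline Policy

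Fix a time scale $L\ge2$. Define the capped durations and rates
$$D_k=\min\{X_k,d,L\},\qquad r_k=\frac{E[R_k\mathbf I\{X_k\le d\}]}{E[D_k]},\qquad c_k=\frac{\mathbb P(X_k\le d)}{E[D_k]}.$$
Both rates lie in $[0,1]$. Let
$$r^*=\max\Big\{\sum_kp_kr_k:\ \boldsymbol p\in\Delta_K,\ \sum_kp_kc_k\ge\alpha-L/T\Big\}. \tag{2}$$
Assumption 1 makes (2) feasible. We fix an optimal vertex $\boldsymbol p^*$, which is supported on at most two arms.

**Proposition 1.** $\mathrm{OPT}(T)\le Tr^*+L$.

*Proof.* Take a feasible non-aborting policy. Let $T_k$ be its expected number of trials of arm $k$, multiplied by $E[D_k]$. By Wald's identity, $\sum_kT_k\le T+L$, $\sum_kT_kc_k\ge\alpha T$, and the expected reward is $\sum_kT_kr_k$. So the normalized vector $(T_k)$ is feasible in (2), and the reward is at most $(T+L)r^*$. ∎

**Random timeouts.** Let $\tau$ be uniform on $[1,L]$ and independent of the task. The *record* of a trial of arm $k$ is
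$$S=\min\{X_k,d,\tau\},\qquad Y=\mathbf I\{X_k\le\min\{d,\tau\}\},\qquad Z=R_kY.$$
Write $\mu_k=E[S]$, $w_k=E[S^2]$, $y_k=E[Y]$ and $z_k=E[Z]$. The *gain* of arm $k$ is
$$g_k=\frac{w_k}{2L\mu_k}\in\big(0,\tfrac12\big].$$

**Proposition 2.** Every arm satisfies $\mathbb P(\tau<D_k)\le2\mu_k/L$ and
$$\frac{z_k}{\mu_k}\ge r_k(1+g_k)-\frac3L,\qquad \frac{y_k}{\mu_k}\ge c_k(1+g_k)-\frac3L .$$

*Proof.* Drop the subscript. Since $S=\min\{D,\tau\}$,
$$\mathbb P(\tau<D\mid D)=\frac{D-1}{L-1}\le\frac DL,\qquad E[D-S\mid D]=\frac{(D-1)^2}{2(L-1)}\le\frac D2 .$$
Hence $E[D]\le2\mu$ and $\mathbb P(\tau<D)\le2\mu/L$. Also,
$$E[D]-\mu\ge \frac{E[(S-1)^2]}{2L}\ge\mu\Big(g-\frac1L\Big).$$
Almost surely, a completion is missing from the record only if $\tau<D$. Therefore $z\ge rE[D]-2\mu/L\ge\mu\big(r(1+g)-3/L\big)$. The argument for $y$ is the same. ∎

## IV. Online policy with few aborts

Proposition 2 lets us overestimate a mean duration by a constant fraction of $w_k/L$ at no cost. We now construct an estimator whose error has this form.

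**Estimating the duration.** Put $A=\log_2(24/\epsilon)\ge3$ and $H=20L$. Given $n$ records of an arm, let $\ell_0=1$ and, for $n\ge1$,
$$\ell_n=\max\Big\{1,\ \frac1n\Big(\sum_{i\le n}S_i-AH\min\{3v_n^{1/3},\,1-v_n\}\Big)\Big\},\qquad v_n=\frac{\sum_{i\le n}S_i^2}{AH^2}. \tag{3}$$
The correction first grows, then shrinks, and finally changes sign. The change of sign makes the total cost of optimism finite.

**Lemma 1.** Let the $S_i$ be i.i.d. in $[1,L]$, with mean $\mu$ and second moment $w$. Then
$$\text{(a)}\ \ E\Big[\Big(\sup_n\ell_n-\mu-\frac w{4L}\Big)^+\Big]\le2^{-A}\frac w{2L},\qquad \text{(b)}\ \ \sum_{n\ge0}E[(\mu-\ell_n)^+]\le CAL .$$

**Estimating rewards and completions.** Put $m=T/K$. Let $\hat z_0=1$ and $\hat z_n=\frac1n\sum_{i\le n}Z_i+m^{1/4}n^{-3/4}$. Define $\hat y_n$ in the same way from the $Y_i$.

**Lemma 2.** Let $m\ge1$, and let the $Z_i$ be i.i.d. in $[0,1]$ with mean $z$. Then
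$$\text{(a)}\ \ E\big[\sup_n(z-\hat z_n)^+\big]\le \frac C{\sqrt m},\qquad \text{(b)}\ \ \sum_{n\ge0}E\Big[\Big(\hat z_n-z-\frac2{\sqrt m}\Big)^+\Big]\le C\sqrt m .$$

Both lemmas are proved in the Appendix. The indices of an arm with $n$ records are
$$\hat r=\min\{1,\hat z_n/\ell_n\},\qquad \hat c=\min\{1,\hat y_n/\ell_n\}. \tag{4}$$

**The policy.** We need to give each arm a prescribed share of time, although its mean duration is unknown. To do so, we simulate a processor-sharing server on a *shadow clock*. A record stays sealed until this server has worked off its duration. Advancing the shadow clock is only a computation and takes no real time.

---
**Algorithm 1** Online policy $\pi^{\rm ab}$

**Input:** time scale $L$, grace period $b\in[0,\infty]$, tightening $\delta\le\epsilon/2$.

*To launch arm $k$:* draw $\tau$ uniformly from $[1,L]$ and run a trial with cutoff $\min\{d,\tau+b\}$. Form its record $(S,Y,Z)$ as in Section III, seal the record, and set $Q_k=S$.

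Start the shadow clock at $0$.

1. Begin an epoch: discard all records and launch every arm once.
2. Compute (4) from the unsealed records. If $\max_k\hat c_k<\alpha+\epsilon/2$, go to step 1.
3. Find $\boldsymbol p\in\Delta_K$ that maximizes $\sum_kp_k\hat r_k$ subject to $\sum_kp_k\hat c_k\ge\alpha+\delta$.
4. Advance the shadow clock, draining each $Q_k$ at rate $p_k$, until some $Q_k$ is zero. Stop if the shadow clock reaches $T$.
5. For each $k$ with $Q_k=0$, unseal its record and launch arm $k$. Go to step 2.
---

The real horizon may end the run early. Any trial required after the algorithm stops uses cutoff $d$.

**Theorem 1.** Suppose that Assumption 1 holds and $\epsilon T\ge C\Psi\log(2/\epsilon)$. With the parameters and the abort cap given in Section VI-B, $\pi^{\rm ab}$ makes at most $M$ aborts on every sample path, and
$$\mathrm{Vio}^{\pi^{\rm ab}}(T)\le0,\qquad \mathrm{Regret}^{\pi^{\rm ab}}(T)\le C\,\frac{\Psi}{\epsilon}\log\frac2\epsilon .$$

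**Theorem 2.** Let $K\ge3$, $d\ge3$, $T\ge\max\{K,C\}$, $\alpha=1/2$ and $\epsilon\in(0,1/2]$. Suppose that, on every instance satisfying Assumption 1, a policy $\pi$ makes at most $M$ aborts in expectation and has $\mathrm{Vio}^\pi(T)\le0$. Then on some such instance
$$\mathrm{Regret}^\pi(T)\ge\min\{T,\ \Psi/\epsilon\}/C .$$
If $\pi$ may ignore the throughput constraint, its regret on some such instance is still at least $\Psi/C$.

**Intuition.** Timeouts of scale $L$ cause $O(T/L)$ aborts. For fixed $\epsilon$, Lemma 1(b) says that optimism costs $O(L)$ per arm, or $O(KL)$ in total. By Lemma 1(a), the gain in Proposition 2 pays for the failures of optimism. The product of $T/L$ and $KL$ is $KT$.

**Remark 1.** *Would a single fixed timeout do as well?* It would not, even with unlimited aborts. Let $d=\infty$, $\alpha=1/2$ and $\epsilon=1/4$, and suppose that a policy always uses the cutoff $t$.

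First let every arm have $(X,R)=(t+1,1)$ with probability $1/(4t)$, and $(1,0)$ otherwise. The policy earns nothing, while $\mathrm{OPT}(T)\ge T/(5t)$. Next, for $t\ge3$, the policy never aborts on the instances that Section VI-C builds for deadline $t$ and $M=0$. On one of them, its regret is $\Omega(\min\{T,\sqrt{KTt}\})$. So for every $t$, its worst-case regret is $\Omega(K^{1/3}T^{2/3})$.

## V. Completion times with a bounded moment

Lighter tails give a better trade-off. To reach it, we use the grace period $b$ to reserve the aborts for long tasks. For a known $\gamma\in[1,2]$, let
$$B=\max\Big\{1,\ \min\Big\{d,\ \Big(\frac{KT}{(M+K)^2}\Big)^{1/\gamma}\Big\}\Big\},\qquad \Psi_\gamma=\sqrt{KT\,B^{2-\gamma}}. \tag{5}$$
Note that $\Psi_1=\Psi$.

**Theorem 3.** Restrict attention to instances with $E[\min\{X_k,d\}^\gamma]\le8$ for all $k$, and count aborts in expectation. Then Theorems 1 and 2 hold with $\Psi_\gamma$ in place of $\Psi$, using the parameters of Section VI-D.

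For $d=\infty$ and fixed $\epsilon$, this gives the following orders, within the range of Theorem 1.

| Abort budget | Minimax regret |
|---|---|
| $M\le K$ | $K^{1-1/\gamma}T^{1/\gamma}$ |
| $K\le M\le\sqrt{KT}$ | $(KT)^{1/\gamma}M^{1-2/\gamma}$ |
| $M\ge\sqrt{KT}$ | $\sqrt{KT}$ |

The first row is the rate known for heavy-tailed rewards [6]. The last row is the rate for unit-time tasks. The budget needed to reach it has order $\sqrt{KT}$ for every fixed $\gamma<2$.

## VI. Analysis

### A. Preliminary technical lemmas

We analyze the *full run*, in which Algorithm 1 continues until the shadow clock reaches $T$, regardless of the real horizon. Let $J$ be its number of epochs. Let $W$ be its total real duration minus its total recorded duration.

Every unsealed record has used at least one unit of shadow time. An epoch cannot end before a record is unsealed, because all indices start at $1$. Each epoch leaves $K$ sealed records. Hence the full run has boundedly many trials, and
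$$\#\text{trials}\ \le\ \sum_{\text{trials}}S\ \le\ T+KLJ. \tag{6}$$

In this subsection, $\Gamma$ is a number such that
$$\Gamma\ge AKL+T/L,\qquad \delta=C_0\Gamma/T\le\epsilon/2, \tag{7}$$
where $C_0$ is a sufficiently large absolute constant. This implies $\sqrt{KT}\le\Gamma$ and $KL\le T$. It also implies that $1/L$ and $\sqrt{K/T}$ are at most $\epsilon/(2C_0)$.

For each epoch and arm, generate in advance an independent infinite sequence of records. From this sequence, define
$$\zeta_k=\Big(\frac{\sup_n\ell_n}{\mu_k}-1-\frac{g_k}2\Big)^+,\qquad a_k=\sup_n\max\{z_k-\hat z_n,\ y_k-\hat y_n,\ 0\}.$$
These variables are independent of the event that their epoch begins. Lemmas 1(a) and 2(a) give
$$E[\zeta_k]\le\epsilon g_k/24,\qquad E[a_k]\le C\sqrt{K/T}. \tag{8}$$

**Lemma 3** (Indices and epochs). Let $\omega_k=(1+g_k/2+\zeta_k)/(1+g_k)$. Then $\omega_k\le1-g_k/3+\zeta_k$, and throughout the epoch
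$$\hat r_k\ge\frac{r_k}{\omega_k}-\frac3L-a_k,\qquad \hat c_k\ge\frac{c_k}{\omega_k}-\frac3L-a_k. \tag{9}$$
Moreover, $E[J]\le2$, so each quantity in (6) has expectation at most $3T$.

*Proof.* The bound on $\omega_k$ follows from $1\le1+g_k\le3/2$. The number
$$\frac{z_k-a_k}{\mu_k(1+g_k/2+\zeta_k)}$$
is at most $\hat z_n/\ell_n$ and at most $1$, so it is at most $\hat r_k$. Proposition 2 and $\mu_k\ge1$ now give the first bound in (9). The second follows in the same way.

Since $1/\omega_k\ge2-\omega_k\ge1-\zeta_k$, the Slater arm has $\hat c_{k_0}\ge\alpha+\epsilon-\zeta_{k_0}-a_{k_0}-3/L$. By (7), step 2 can therefore end the epoch only if $\zeta_{k_0}+a_{k_0}>\epsilon/4$. By (7), (8) and Markov's inequality, this has probability at most $1/2$. Thus $E[J]\le2$. ∎

Let $V(t)$ be the value of the linear program in force at shadow time $t$.

**Lemma 4** (The gain pays for the estimation error). $E\int_0^TV(t)\,dt\ge Tr^*-C\Gamma/\epsilon$.

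*Proof.* Fix an epoch. Let $\bar g$, $\bar\zeta$ and $\bar\omega$ be the $\boldsymbol p^*$-averages of $g_k$, $\zeta_k$ and $\omega_k$. Let
$$\eta=\frac3L+\frac LT+\sum_{k:\,p_k^*>0}a_k .$$
Consider the mixture $q_k=p_k^*\omega_k/\bar\omega$. We have $1/\bar\omega\ge2-\bar\omega\ge1+\bar g/3-\bar\zeta$, so (9) gives
$$\sum_kq_k\hat r_k\ge\Phi:=r^*\big(1+\bar g/3-\bar\zeta\big)-\eta,\qquad \sum_kq_k\hat c_k\ge\alpha-\bar\zeta-\eta .$$

Whenever step 3 is reached, some arm has $\hat c_k\ge\alpha+\epsilon/2$. Give that arm weight $\lambda=\min\{1,\,2(\bar\zeta+\eta+\delta)/\epsilon\}$, and give $\boldsymbol q$ weight $1-\lambda$. If $\lambda=1$, this mixture is feasible because $\delta\le\epsilon/2$. Otherwise its throughput index is at least $\alpha-\bar\zeta-\eta+\lambda\epsilon/2=\alpha+\delta$, so it is again feasible. Since $\Phi\le7r^*/6$, throughout the epoch
$$V(t)\ge(1-\lambda)\Phi\ge\Phi-\tfrac76\lambda r^*\ge r^*\Big(1+\frac{\bar g}3\Big)-\frac4\epsilon\big(r^*\bar\zeta+\eta+\delta\big).$$

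Now integrate over $t$. In the terms containing $\bar\zeta$ and $\eta$, bound the length of each epoch by $T$. Independence, $E[J]\le2$ and (8) give
$$E\int_0^TV(t)\,dt\ge Tr^*\Big(1+\frac{\bar g}3\Big)-\frac{8T}\epsilon\cdot\frac{r^*\epsilon\bar g}{24}-\frac{8TE[\eta]+4\delta T}\epsilon .$$
The two terms containing $\bar g$ cancel. Finally, $TE[\eta]\le3T/L+L+C\sqrt{KT}\le C\Gamma$, because $\boldsymbol p^*$ is supported on at most two arms. ∎

**Lemma 5** (From the plan to the real run). If also $E[W]\le\Gamma$, then Algorithm 1 satisfies
$$E[Y^\pi(T)]\ge\alpha T+\Gamma,\qquad \mathrm{Regret}^\pi(T)\le C\Gamma/\epsilon .$$

*Proof.* Attach to each trial the index $\hat r$ computed from the earlier records of its arm in its epoch. This index is determined before the trial is run, and it stays in force while the trial's record is drained. Hence $\int_0^TV(t)\,dt\le\sum_{\text{trials}}\hat rS$.

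Consider a trial of arm $k$ that has $n$ earlier records. Given the past, the mean of $\hat rS-Z$ is
$$\hat r\mu_k-z_k\le(\hat z_n-z_k)+(\mu_k-\ell_n)^+\le\frac2{\sqrt m}+\Big(\hat z_n-z_k-\frac2{\sqrt m}\Big)^++(\mu_k-\ell_n)^+ .$$
Here we used $\hat r\ell_n\le\hat z_n$ and $0\le\hat r\le1$. Each pair $(k,n)$ occurs at most once per epoch. Lemmas 1(b), 2(b) and 3 therefore give
$$E\int_0^TV(t)\,dt-E\sum_{\text{trials}}Z\le\frac{6T}{\sqrt m}+2KC(\sqrt m+AL)\le C_1\Gamma,$$
where $C_1$ does not depend on $C_0$. The same argument for $\hat c$, together with the constraint in step 3, gives $E\sum_{\text{trials}}Y\ge(\alpha+\delta)T-C_1\Gamma$.

The real reward and completion indicator of a trial are at least the recorded ones. By (6), the full run ends by real time $T+KLJ+W$. Each trial lasts at least one unit, so at most $KLJ+W$ trials start after real time $T$. Removing them costs at most $3\Gamma$ in expectation, in both reward and completions.

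Taking $C_0\ge C_1+4$ proves the throughput bound. The regret bound follows from Lemma 4 and Proposition 1. ∎

### B. Proof of Theorem 1

Set
$$L=48\Psi/K,\qquad\Gamma=50A\Psi,\qquad\delta=C_0\Gamma/T. \tag{10}$$
Since $\Psi^2\ge KT$, we have $T/L\le\Psi$. The hypothesis of the theorem then gives (7), as well as $\Psi\le T/2$.

**Case 1:** $\sqrt{KTd}\le KT/(M+K)$. Take $b=d$, so that no trial is aborted. A trial contributes at most $d\,\mathbf I\{\tau<D_k\}$ to $W$. Proposition 2 and Lemma 3 give $E[W]\le6dT/L\le KTd/\Psi=\Psi$, and Lemma 5 applies.

**Case 2:** $\sqrt{KTd}>KT/(M+K)$. Now $KT/(M+K)\le\Psi\le T/2$, so $M\ge K$ and $L\ge24T/M$. Take $b=0$. Then $W=0$, and Lemma 5 applies to Algorithm 1. To enforce the budget, use cutoff $d$ for every trial after the $M$-th abort. It remains to bound the cost of this cap.

Write $\tau=1+(L-1)u$ with $u$ uniform on $[0,1]$, and let $\theta=(D_k-1)/(L-1)$. Almost surely, the trial is aborted exactly when $u<\theta$. In that case $S\ge Lu$, and otherwise $S\ge L\theta$. Thus
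$$E\big[2^{\mathbf I\{\text{abort}\}}e^{-2S/L}\mid D_k\big]\le2\int_0^\theta e^{-2u}du+(1-\theta)e^{-2\theta}=1-\theta e^{-2\theta}\le1 .$$
The product of these factors over the trials is a nonnegative supermartingale. By Ville's inequality, the $M$-th abort occurs by time $T$ with probability at most
$$2^{-M}e^{2T/L}\le e^{-M/2}\le2/M.$$
Outside this event, the cap changes nothing. It therefore costs at most $2(T+1)/M\le L\le\Gamma$ in expected reward and in expected completions. The surplus $\Gamma$ in Lemma 5 absorbs this loss. ∎

### C. Proof of Theorem 2

We prove the bound with $\Psi_\gamma$, on instances that satisfy the moment condition of Theorem 3. Theorem 2 is the case $\gamma=1$.

**Instances.** With $B$ from (5), set
$$\kappa=800^{-2},\qquad h=\max\{1,\kappa B\},\qquad q=\frac{1}{4h^{\gamma}},\qquad\Delta=\frac1{20}\sqrt{\frac K{qT}} .$$
Then $h+2\le d$. Also $h^\gamma\le T/K$, so $\Delta\le1/10$. Let $x_0=2-hq(1-\Delta)\in[7/4,2]$.

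Arm $K$ has reward $0$ and deterministic duration $x_K=1/(\frac12+\epsilon)$, so Assumption 1 holds. Each arm $k<K$ has reward $1$ and duration $x_0+h\cdot\mathrm{Bernoulli}(q_k)$. In instance $0$, every $q_k$ equals $q$. Instance $j\in[K-1]$ differs only in that $q_j=q(1-\Delta)$. All $\gamma$-th moments are at most $2^\gamma+q(3h)^\gamma\le8$.

In instance $j$, arm $j$ has mean duration $2$. By Wald's identity, always playing it is feasible, and $\mathrm{OPT}(T)\ge T/2$.

**Accounting for time.** A trial whose cutoff is below the smallest possible duration of its arm earns nothing and reveals nothing. Let $N_k$ count the other trials of arm $k$. Put $N_+=\sum_{k<K}N_k$, and let $N_{\rm ab}$ count the aborts among these $N_+$ trials. Each of them lasts at least $7/4$, so $N_+\le4T/7+1\le3T/5$.

In instance $j$, define
$$\rho=E_j[N_+-N_{\rm ab}],\qquad F=T/2-\rho,\qquad G=hq\Delta\,E_j[N_+-N_j].$$
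The expected reward is $\rho$, so the regret is at least $F$. Each abort counted in $N_{\rm ab}$ saves at most $h$ time units, and the total duration is at most $T+2+h$. Wald's identity gives
$$x_KE_j[N_K]+2E_j[N_+]+G-hE_j[N_{\rm ab}]\le T+2+h .$$
With $s=2+h+(h-2)^+M$, this implies
$$2F\ge x_KE_j[N_K]+G-s. \tag{11}$$
The throughput constraint says $E_j[N_K]+\rho\ge T/2$, that is, $E_j[N_K]\ge F$. Also, $0<2-x_K\le4\epsilon$. So, provided $G>s$, (11) gives
$$F\ge\frac{G-s}{4\epsilon}\ \text{ if }\mathrm{Vio}\le0,\qquad F\ge\frac{G-s}2\ \text{ in any case}. \tag{12}$$

**Finding the good arm takes time.** If some instance $j\ge1$ has regret above $T/20$, we are done, since $\Psi_\gamma\le T$. Otherwise $E_j[N_+]\ge9T/20$ for all $j\ge1$.

Each trial counted in $N_j$ reveals one Bernoulli variable. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=E_0[N_j]\,\mathrm{kl}\big(q,q(1-\Delta)\big)\le3q\Delta^2E_0[N_j].$$
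The average of $E_0[N_j]$ over $j\in[K-1]$ is at most $\frac{3T}{5(K-1)}\le\min\{3T/10,\,T/K\}$. By Pinsker's and Jensen's inequalities, the average of $E_j[N_j]$ is at most
$$\frac{3T}{10}+\frac{3T}5\sqrt{\frac{3q\Delta^2T}{2K}}\le\frac{7T}{20}.$$
So some $j$ has $E_j[N_+-N_j]\ge T/10$. For this $j$,
$$G\ge h^{1-\gamma/2}\sqrt{KT}/400 .$$

**The aborts cannot repay this loss.** If $h=1$, then $s=3\le G/2$, because $T\ge C$. If $h>1$, then $h=\kappa B$ and $B^\gamma\le KT/(M+K)^2$, so
$$s\le h(M+K)\le h^{1-\gamma/2}\sqrt{\kappa KT}\le G/2 .$$
In both cases $G-s\ge G/2\ge\sqrt\kappa\,\Psi_\gamma/800$. Substituting into (12) completes the proof. ∎

### D. Proof of Theorem 3

The lower bound was proved above. For the upper bound, use (10) with $\Psi_\gamma$ in place of $\Psi$, and impose no cap. Condition (7) holds as before.

Let $x=\min\{X_k,d\}$. Given $x$, we have $\tau<x$ with probability at most $\min\{x,L\}/L$. Only then does the trial contribute to $W$, and it contributes at most $\min\{x,b\}$. Its expected contribution given $x$ is therefore at most
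$$x\min\{x,b,L\}/L\le x^\gamma\min\{b,L\}^{2-\gamma}/L.$$
The trial is aborted only if $\tau<x-b$, which has probability at most $x\mathbf I\{x>b\}/L\le x^\gamma b^{1-\gamma}/L$. The expected number of trials is at most $3T$ by Lemma 3. The moment condition then gives
$$E[W]\le\frac{KT\min\{b,L\}^{2-\gamma}}{2\Psi_\gamma},\qquad E[\#\text{aborts}]\le\frac{KT\,b^{1-\gamma}}{2\Psi_\gamma}. \tag{13}$$

- If $B=d$, take $b=d$. There are no aborts, and $E[W]\le\Psi_\gamma/2$.
- If $B<d$ and $M\ge K$, take $b=B$. Again $E[W]\le\Psi_\gamma/2$. Since $B^\gamma\ge KT/(M+K)^2$, the expected number of aborts is at most $\sqrt{KT}\,B^{-\gamma/2}/2\le(M+K)/2\le M$.
- If $B<d$ and $M<K$, take $b=d$, so there are no aborts. Here $B^\gamma\ge T/(4K)$, hence $L\le96B$ and $E[W]\le48\Psi_\gamma$.

In each case $E[W]\le\Gamma$, and Lemma 5 applies. ∎

## Appendix

### A. Proof of Lemma 1

We begin with a maximal inequality. Let the $U_i$ be i.i.d. in $[0,h]$ with $E[U^2]\le\sigma$, and let $a\ge3$. Put
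$$\xi=\sup_{n\ge1}\frac1n\Big(\sum_{i\le n}U_i-ah\Big)-E[U].$$
We claim that
$$E[(\xi-\sigma/h)^+]\le2^{-a}\sigma/h. \tag{14}$$

Fix $s>0$ and let $\theta=\ln(1+s)$. For $u\in[0,1]$ we have $e^{\theta u}\le1+\theta u+(e^\theta-1-\theta)u^2$, and $e^\theta-1-\theta\le\theta s$. Therefore
$$\exp\Big(\frac\theta h\sum_{i\le n}\big(U_i-E[U]-s\sigma/h\big)\Big)$$
is a supermartingale. Ville's inequality gives $\mathbb P(\xi>s\sigma/h)\le(1+s)^{-a}$. Integrating over $s\ge1$ proves (14).

**Part (a).** Suppose first that the minimum in (3) equals $1-v_n$. Then the second entry of the maximum in (3) is $\frac1n(\sum_{i\le n}U_i-AH)$, where
$$U_i=S_i+S_i^2/H\le2S_i\le H,\qquad E[U]=\mu+w/H,\qquad E[U^2]\le4w. \tag{15}$$
By (14), the expected excess of the supremum of this expression over $\mu+5w/H=\mu+w/(4L)$ is at most $4\cdot2^{-A}w/H$.

Otherwise $0<v_n<1$. Choose $j\ge0$ with $2^{-j-1}<v_n^{1/3}\le2^{-j}$, and put $h_j=4^{-j}H$ and $A_j=2^jA$. Then
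$$\sum_{i\le n}S_i^2/h_j=4^jAHv_n\le AHv_n^{1/3},\qquad A_jh_j\le2AHv_n^{1/3}.$$
So the second entry in (3) is at most $\frac1n(\sum_{i\le n}U_i^{(j)}-A_jh_j)$, where $U^{(j)}=(S-S^2/h_j)^+$.

Let $\sigma_j=E[S\min\{S,h_j\}]\le w$. We have $0\le U^{(j)}\le\min\{S,h_j\}$, $E[(U^{(j)})^2]\le\sigma_j$ and $E[U^{(j)}]=\mu-\sigma_j/h_j$. By (14), the expected excess over $\mu$ of the supremum of the $j$-th expression is at most
$$4^j2^{-2^jA}w/H\le2^{-j}2^{-A}w/H,$$
because $2^jA\ge A+3j$. Adding all these bounds gives $6\cdot2^{-A}w/H\le2^{-A}w/(2L)$. The first entry in (3) contributes nothing, since $\mu\ge1$.

**Part (b).** The term $n=0$ is at most $L$. Let $n_1=2AH^2/w$, so that $E[v_n]=2n/n_1$.

For $1\le n\le n_1$, bound the minimum in (3) by $3v_n^{1/3}$. Jensen's inequality gives
$$E[(\mu-\ell_n)^+]\le\sqrt{w/n}+3AH(2n/n_1)^{1/3}/n .$$
These terms sum to at most $2\sqrt{2A}\,H+12AH$.

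For $n>n_1$, bound the minimum by $1-v_n$ and use $AH\le nw/(2H)$. With $U_i$ from (15),
$$n(\mu-\ell_n)\le\sum_{i\le n}(E[U]-U_i)-\frac{nw}{2H}.$$
Since $U\ge0$, we have $E[e^{\theta(E[U]-U)}]\le e^{\theta^2E[U^2]/2}\le e^{2\theta^2w}$ for $\theta>0$. Take $\theta=1/(8H)$ and use $x^+\le e^{\theta x}/\theta$. This gives
$$E[(\mu-\ell_n)^+]\le\frac{8H}{n_1}\exp\Big(-\frac{nw}{32H^2}\Big).$$
These terms sum to at most $128H/A$. The total is $O(AL)$. ∎

### B. Proof of Lemma 2

**Part (a).** For $2^j\le n<2^{j+1}$,
$$(z-\hat z_n)^+\le2^{-j}\Big(\max_{n'\le2^{j+1}}\sum_{i\le n'}(z-Z_i)-(m2^j)^{1/4}\Big)^+ .$$
By Hoeffding's maximal inequality, the maximum exceeds $x>0$ with probability at most $e^{-x^2/2^j}$. So the right side has expectation at most $m^{-1/2}x_je^{-x_j}$, where $x_j=\sqrt{m/2^j}$. The $x_j$ form a geometric sequence, so $\sum_jx_je^{-x_j}\le C$.

**Part (b).** The term $n=0$ is at most $1$. For $1\le n\le m$, each term is at most $n^{-1/2}+m^{1/4}n^{-3/4}$, and these sum to at most $6\sqrt m$. For $n>m$, the bonus is at most $m^{-1/2}$, so Hoeffding's inequality bounds the term by
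$$\int_{m^{-1/2}}^\infty e^{-2nx^2}dx\le m^{-1/2}e^{-2n/m}.$$
These terms sum to at most $\sqrt m/2$. ∎
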